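\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Exact learning of stability of detectable switched linear systems from noise-free outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what finitely many trajectories reveal about the stability of a switched linear system whose state and switching signal are both hidden. The measurements are noise-free, and upper bounds $n$ and $M$ on the order and the number of modes are known. We prove that there is a horizon, depending only on $n$, $M$ and the numbers of inputs and outputs, with the following property. If a model of that size reproduces all the trajectories of a detectable plant up to this horizon, then every linear time-invariant controller that stabilizes the model under arbitrary switching also stabilizes the plant. This holds although the trajectories of a finite length need not determine the longer ones. As a consequence, with high probability, finitely many experiments determine whether a detectable plant is stable, and give the exact joint spectral radius (JSR) of a pathwise observable plant. The sampling law may be unknown, provided that every switching sequence is excited with a probability bounded from below. The sample size involves no accuracy parameter, condition number or observability index. We also study the shortest horizon at which detectable systems can be tested under an unknown switching law. For exact testing, no computable function of $M$ bounds it, already for $n=13$. With a fixed instability margin, it is $\exp(M^{\Theta(n)})$ for $n\ge4$ and $M\ge n^6$. The results concern the information in the data and do not provide an efficient algorithm.
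\end{abstract}

\section{Introduction}
Many cyber-physical systems alternate between several modes of operation, and switched linear systems (SLSs) are a basic model for them \cite{Lib}. Their stability under arbitrary switching is governed by the joint spectral radius (JSR) of the mode matrices \cite{Jun}. When these matrices are unknown, stability has to be inferred from experiments. The inference is hardest when the experiments show neither the state nor the active mode.

The classical route is to identify a model \cite{LB} and then to analyze it. A more recent one derives certificates directly from the data. For measured states, scenario optimization yields probabilistic bounds on the JSR \cite{KBJT,BJW} and stabilizing state feedback \cite{WBJ}. Vuille, Berger and Jungers \cite{VBJ} give finite-sample guarantees for both routes with noisy state measurements. In all of these works, the guarantee has a correction factor which disappears only in a limit.

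The closest work to ours is that of Wang, Jungers, Petreczky, Chen and Yu \cite{WJPCY}, who treat hidden states and hidden switching. They fit a quadratic Lyapunov function of a window of outputs by semidefinite programming. Their guarantee assumes uniform random switching and pathwise observability, with a window at least as long as the pathwise observability index. Their sample bound for accuracy $\varepsilon$ grows like $\varepsilon^{-n/2}$. It also contains a condition number of the unknown observability matrices, which they compare to a VC dimension. This leaves three questions. Are these dependencies intrinsic to the problem? Can stability be learned when the system itself cannot? How long must the experiments be?

For linear time-invariant (LTI) systems, the fundamental lemma \cite{WRMD} settles such questions: sufficiently long and rich data determine all the trajectories, and thus everything else. For SLSs, informative experiments have been studied with observed switching \cite{PB}. With hidden switching, we will see that no horizon determines all the trajectories. The informativity approach \cite{WETC} does not need identification, but it asks for a controller that works for \emph{all} the models consistent with the data. Our main result says that, beyond a finite horizon, it suffices to check \emph{one} such model, chosen in any way.

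We make three contributions, all for noise-free data and known bounds $n$ and $M$.

First, we prove a comparison theorem (Theorem \ref{thm:comp}). There is a horizon $T^*$, depending only on the dimensions, such that a model reproducing the trajectories of length $T^*$ of a plant cannot underestimate the growth rate of its outputs. This holds in open loop and under every LTI controller, with no assumption on the plant or on the model. Under an excitation condition on the sampling, finitely many experiments then determine the stability of a detectable plant, and the exact JSR of a pathwise observable one (Theorem \ref{thm:main}).

Second, we give an explicit horizon for separating $\rho<1$ from $\rho\ge1+\varepsilon$ among detectable systems (Theorem \ref{thm:explicit}). It is polynomial in $1/\varepsilon$, doubly exponential in $n$, and independent of the system matrices.

Third, we show that long horizons are unavoidable for every test that handles all detectable systems under an unknown switching law (Theorem \ref{thm:lower}). The exact horizon is finite but has no computable bound. With a fixed margin, the optimal horizon is $\exp(M^{\Theta(n)})$ for $n\ge4$ and $M\ge n^6$. These lower bounds use non-uniform switching laws and systems that are not pathwise observable, so they do not cover the narrower setting of \cite{WJPCY}.

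Several of our tools have precedents. Sontag \cite{Son} used the Hilbert basis theorem to obtain finite observation times for polynomial systems. Subharmonicity of spectral radii goes back to Vesentini \cite{Ves}. Induction on the rank of observability matrices was used by Babaali and Egerstedt \cite{BE} to bound the pathwise observability index. One of our lower bounds adapts the reset construction of Blondel and Tsitsiklis \cite{BT}; see also \cite{AJ} for non-computable bounds on the size of Lyapunov functions. The other resembles checkpointing schedules for reversing a computation \cite{Gri}.

Section \ref{sec:problem} states the problem. Section \ref{sec:learning} presents the estimator and the main result. Section \ref{sec:tech} discusses the horizon and the effect of noise, and Section \ref{sec:ex} gives examples. The remaining proofs are in the appendix.

\textbf{Notation}. Let $\M\coloneqq\{1,\dots,M\}$. A finite switching sequence $w=(w_0,\dots,w_{k-1})\in\M^k$ is called a word of length $|w|=k$, and $A_w\coloneqq A_{w_{k-1}}\cdots A_{w_0}$. Concatenation is written as a product. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm and its operator norm, and $\mathbf 1$ for a vector of ones.

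\section{Problem statement and preliminaries}\label{sec:problem}

\noindent\textbf{Switched linear systems}
We consider systems $\Sigma$ of the form
\begin{equation}\label{eq:sls}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $\sigma(t)\in\M$. Let $\Sy=\Sy(n,M,m,p)$ be the set of all such systems. The autonomous case of \cite{WJPCY} is $m=0$. We can pad a system by repeating modes and by adding coordinates which are sent to zero and affect nothing. This changes neither its trajectories nor its growth rates, so $n$ and $M$ need only be upper bounds.

For $w\in\M^T$, let $G_\Sigma(w)$ be the matrix which maps
\[
e=(x(0),u(0),\dots,u(T-1))\in\mathbb R^d,\qquad d\coloneqq n+mT,
\]
to the trajectory $(u(t),y(t))_{t<T}$ under the switching $w$. The set of all trajectories of length $T$ is
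\[
\B_T(\Sigma)\coloneqq\bigcup_{w\in\M^T}\im G_\Sigma(w).
\]
The observability matrix $\Ob_\Sigma(w)$ maps $x(0)$ to $(y(t))_{t<T}$ when $u=0$.

A \emph{controller} $K$ is an LTI system of any order,
\[
\xi(t+1)=A_K\xi(t)+B_Ky(t),\qquad u(t)=C_K\xi(t)+D_Ky(t).
\]
The closed loop $\Sigma_K$ is the autonomous SLS with state $(x,\xi)$ and output $(y,\xi)$. The open loop corresponds to $K=0$.

\medskip\noindent\textbf{Stability}
The JSR and the output growth rate of $\Sigma$ are
\[
\rho(\Sigma)\coloneqq\inf_{k\ge1}\max_{w\in\M^k}\|A_w\|^{1/k},\qquad
\rout(\Sigma)\coloneqq\sup_{x(0),\,\sigma}\ \limsup_{t\to\infty}\|y(t)\|^{1/t},
\]
where $u=0$. Clearly $\rout\le\rho$. We call $\Sigma$ \emph{stable} if $x(t)\to0$ for $u=0$ and all $x(0)$ and $\sigma$. We use the following known facts; see \cite{Jun,Bre}.
\begin{itemize}
\item[(J1)] $\Sigma$ is stable if and only if $\rho(\Sigma)<1$. By scaling, $\rho(\Sigma)$ is the supremum of $\limsup_t\|x(t)\|^{1/t}$ over the zero-input trajectories.
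\item[(J2)] The JSR is a continuous function of the matrices, real or complex. It is the supremum of $|\lambda|^{1/|w|}$ over all nonempty words $w$ and all eigenvalues $\lambda$ of $A_w$ (Berger--Wang).
\item[(J3)] For every $\gamma>\rho(\Sigma)$, there are coordinates in which $\|A_w\|\le\sqrt n\,\gamma^{|w|}$ for all $w$ (Rota--Strang and John).
\item[(J4)] For every finite set of $n\times n$ matrices with JSR $\rho$, some product of $k$ of them, $1\le k\le2n^3$, has an eigenvalue $\lambda$ with $|\lambda|^{1/k}\ge\rho/(2^8n^5)$ \cite[Theorem 5]{Bre}.
\end{itemize}

\noindent\textbf{Data collection}
We run $N$ experiments of length $T$, described by the sample $\omega_N=\{(e^i,w^i):1\le i\le N\}$. Only the inputs and outputs are recorded:
\[
\mathcal D_{obs}\coloneqq\{G_\Sigma(w^i)e^i:1\le i\le N\}.
\]
\begin{assumption}[Excitation]\label{ass}
There is $\alpha>0$ such that the conditional law of each experiment, given the earlier ones, satisfies
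\[
\mathbb P\{w^i=w,\ e^i\notin W\}\ge\alpha
\]
for every $w\in\M^T$ and every finite union $W$ of proper subspaces of $\mathbb R^d$.
\end{assumption}
The uniform sampling of \cite{WJPCY} satisfies this with $\alpha=M^{-T}$. The switching may also depend on the state and on the past. For instance, $\alpha=q^T$ is valid if $e^i$ has a conditional density and each mode has conditional probability at least $q$ at each step.

\medskip\noindent\textbf{Formal problem formulation}
Given $n$, $M$ and $\mathcal D_{obs}$, determine whether $\Sigma_K$ is stable and find $\rho(\Sigma_K)$, in particular for $K=0$. The horizon $T$ and the sample size $N$ must not depend on the matrices of $\Sigma$.

\section{Learning stability from output data}\label{sec:learning}

\subsection{Estimating the JSR from data}
We say that a model $\Sigma'\in\Sy$ is \emph{consistent} if $\mathcal D_{obs}\subseteq\B_T(\Sigma')$. Our estimate is the smallest rate that the data leave possible:
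\begin{equation}\label{eq:est}
\gamma_K^*(\omega_N)\coloneqq\inf\{\rho(\Sigma'_K):\Sigma'\in\Sy\text{ is consistent}\}.
\end{equation}
The plant is consistent, so $\gamma_K^*\le\rho(\Sigma_K)$. The issue is whether this optimistic estimate can be too small.

\medskip\noindent\textbf{Computational complexity}
Take $K=0$, and replace $\rho(\Sigma')$ in \eqref{eq:est} by $\max_{w\in\M^\ell}\|A'_w\|^{1/\ell}$. Consistency does not depend on the coordinates, so by (J3) the new value lies between $\gamma_0^*$ and $n^{1/(2\ell)}\gamma_0^*$. The new problem is semialgebraic. Hence $\gamma_0^*$ can be approximated to any accuracy by quantifier elimination in exact real arithmetic. This is far more expensive than the program of \cite{WJPCY}, and we do not claim an algorithm for comparing $\gamma_0^*$ with $1$ exactly.

\medskip\noindent\textbf{Intuition}
A consistent model can be wrong about long trajectories, because an observability matrix may lose rank along a very long word. Such a rank drop is an algebraic coincidence. We show that, beyond a certain horizon, all the coincidences can be removed at once by an arbitrarily small complex perturbation of the plant and the model. The perturbed model reproduces the perturbed plant forever. Growth rates behave well enough under perturbation to carry the comparison back to the original pair.

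\subsection{Detectability}
Outputs can certify internal stability only if unstable motions are visible.
\begin{definition}
A word $w$ is \emph{observable} if $\Ob_\Sigma(w)$ has rank $n$. The system is \emph{pathwise observable} if all the words of some length are observable. It is \emph{detectable} if $x(t)\to0$ along every trajectory with $u\equiv0$ and $y\equiv0$.
\end{definition}
Pathwise observability implies detectability, and every stable system is detectable. Both properties pass from $\Sigma$ to $\Sigma_K$, since $u(t)=0$ whenever $(y(t),\xi(t))=0$.

\begin{lemma}\label{lem:det}
(i) If $\Sigma$ is pathwise observable, then $\rout(\Sigma)=\rho(\Sigma)$.\\
(ii) If $\Sigma$ is detectable, then $\rho(\Sigma)\le\max\{\theta,\rout(\Sigma)\}$ for some $\theta<1$.\\
(iii) If all the $A_i$ are nonsingular and $\bigcap_w\ker\Ob_\Sigma(w)=\{0\}$, then $\rout(\Sigma)=\rho(\Sigma)$.
\end{lemma}
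The proof is in Appendix \ref{app:det}. Some assumption of this kind is needed. The scalar system with modes $(A_1,C_1)=(a,0)$ and $(A_2,C_2)=(0,1)$ has JSR $|a|$, and its set of trajectories is the same for all $a\ne0$.

\subsection{Finite-horizon comparison}
The following deterministic result is the basis of our certificates.

\begin{theorem}\label{thm:comp}
For all $n,M,m,p$ there is an integer $T^*=T^*(n,M,m,p)$ with the following property. If $\Sigma,\Sigma'\in\Sy$ and $\B_T(\Sigma)\subseteq\B_T(\Sigma')$ for some $T\ge T^*$, then
\[
\rout(\Sigma_K)\le\rho(\Sigma'_K)\qquad\text{for every controller }K.
\]
\end{theorem}
Proof: We allow complex matrices and complex trajectories, and view a pair of systems as a point of a complex affine space. Let $X_T$ be the set of pairs $(\Sigma,\Sigma')$ such that
\begin{equation}\label{eq:rank}
\forall w\in\M^T\ \ \exists w'\in\M^T:\quad \rank\big(G_\Sigma(w)\ \ G_{\Sigma'}(w')\big)=\rank G_{\Sigma'}(w').
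\end{equation}
A real or complex vector space is not a finite union of proper subspaces. Thus \eqref{eq:rank} is equivalent to $\B_T(\Sigma)\subseteq\B_T(\Sigma')$ over either field. The sets $X_T$ decrease with $T$. Each is constructible, that is, a finite Boolean combination of algebraic sets. Let $X_\infty\coloneqq\bigcap_TX_T$.

Step 1: \emph{For a pair in $X_\infty$, every infinite trajectory $(u,y)$ of $\Sigma$ is a trajectory of $\Sigma'$.} Consider the words along which $\Sigma'$ reproduces the corresponding prefix of $(u,y)$ from some initial state. They form an infinite, finitely branching tree, which has an infinite branch by K\"onig's lemma. Along this branch, the sets of suitable initial states are nested nonempty affine spaces. They are therefore eventually constant and have a common point.

Step 2: \emph{Choice of $T^*$.} By the Hilbert basis theorem, the Zariski closures of the $X_T$ are equal to one set $Z$ for all $T$ from some $T^*$ on.

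Step 3: \emph{For every $s\in X_{T^*}$, there is a holomorphic map $\varphi$ from a disc around $0\in\mathbb C$ into $Z$ such that $\varphi(0)=s$ and $\varphi(\zeta)\in X_\infty$ for all but countably many $\zeta$.} Let $Y$ be an irreducible component of $Z$ containing $s$. A constructible set contains a dense Zariski open subset of its closure. So, for every $T\ge T^*$, the set $X_T$ contains a nonempty Zariski open subset $U_T$ of $Y$. An irreducible complex variety is not a countable union of proper subvarieties. Hence there is a point $s_1$ that lies in all the $U_T$.

If $s_1=s$, take $\varphi$ constant. Otherwise, $s$ and $s_1$ lie on an irreducible curve $\Gamma\subseteq Y$, as do any two points of an irreducible variety \cite[Section 6]{Mum}. Each $U_T$ meets $\Gamma$, so $\Gamma\setminus U_T$ is finite and $\Gamma\setminus X_\infty$ is countable. Take a local coordinate on the normalization of $\Gamma$, centered at a point above $s$. It gives a holomorphic map into $\Gamma$ with finite fibers, as required.

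Step 4: \emph{Comparison of the rates.} Apply Step 3 to $s=(\Sigma,\Sigma')$ and write $\varphi(\zeta)=(\Sigma(\zeta),\Sigma'(\zeta))$. Fix $K$ and $\gamma>\rho(\Sigma'_K)$. By (J2), there is $r>0$ such that $\rho(\Sigma'(\zeta)_K)<\gamma$ for $|\zeta|\le r$. Fix a switching signal and an initial state of the closed loop, and let $o_t(\zeta)$ be the output of $\Sigma(\zeta)_K$ at time $t$.

Suppose that $|\zeta|\le r$ and $\varphi(\zeta)\in X_\infty$. By Step 1, the signals $(u,y)$ of this closed-loop trajectory form a trajectory of $\Sigma'(\zeta)$. The controller equations involve only $u$, $y$ and $\xi$. Hence $(o_t(\zeta))_t$ is also an output of $\Sigma'(\zeta)_K$, and
\begin{equation}\label{eq:ae}
\limsup_{t\to\infty}g_t(\zeta)\le\ln\gamma,\qquad\text{where } g_t(\zeta)\coloneqq\tfrac1t\ln\|o_t(\zeta)\|.
\end{equation}
In particular, \eqref{eq:ae} holds almost everywhere on the circle $|\zeta|=r$.

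Each $o_t$ is holomorphic, so $g_t$ is subharmonic or identically $-\infty$. The closed-loop matrices are bounded on $|\zeta|\le r$, so the $g_t$, $t\ge1$, have a common upper bound there. The sub-mean value inequality and Fatou's lemma give
\[
\limsup_{t\to\infty}g_t(0)\le\limsup_{t\to\infty}\frac1{2\pi}\int_0^{2\pi}g_t(re^{\mathrm i\vartheta})\,d\vartheta
\le\frac1{2\pi}\int_0^{2\pi}\limsup_{t\to\infty}g_t(re^{\mathrm i\vartheta})\,d\vartheta\le\ln\gamma.
\]
The switching signal, the initial state and $\gamma>\rho(\Sigma'_K)$ were arbitrary. $\Box$

\subsection{Main result: Exact stability certificates}
It remains to pass from finitely many trajectories to all the trajectories of length $T$.

\begin{lemma}\label{lem:data}
Let Assumption \ref{ass} hold, let $\beta\in(0,1)$, and let
\begin{equation}\label{eq:N}
N\ge\frac2\alpha\Big((n+mT)M^T+4\ln\frac{M^T}{\beta}\Big).
\end{equation}
With probability at least $1-\beta$, every consistent model satisfies $\B_T(\Sigma)\subseteq\B_T(\Sigma')$.
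\end{lemma}
Proof: Fix $w\in\M^T$. Call experiment $i$ a success if $w^i=w$ and $e^i$ avoids every subspace spanned by fewer than $d$ of the earlier successful vectors. Given the past, a success has probability at least $\alpha$. By the Chernoff bound, there are at least $N\alpha/2\ge dM^T$ successes, except with probability $\exp(-N\alpha/8)\le\beta M^{-T}$. By a union bound, this holds for all $w$ with probability at least $1-\beta$.

Now let $\Sigma'$ be consistent. Among the successes for $w$, some $d$ have their trajectories in the same subspace $\im G_{\Sigma'}(w')$. Their vectors $e^i$ are linearly independent, so that subspace contains $\im G_\Sigma(w)$. $\Box$

\begin{theorem}[Main result]\label{thm:main}
Let $\Sigma\in\Sy$, $T\ge T^*(n,M,m,p)$ and $\beta\in(0,1)$. Suppose that Assumption \ref{ass} and \eqref{eq:N} hold. With probability at least $1-\beta$, the following statements hold simultaneously for all controllers $K$.\\
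(i) $\rout(\Sigma_K)\le\gamma_K^*(\omega_N)\le\rho(\Sigma_K)$.\\
(ii) If $\Sigma$ is detectable, then $\Sigma_K$ is stable if and only if $\gamma_K^*(\omega_N)<1$. In particular, a controller that stabilizes one consistent model stabilizes $\Sigma$.\\
(iii) If $\Sigma$ is pathwise observable, then $\gamma_K^*(\omega_N)=\rho(\Sigma_K)$.\\
Under the assumptions of Lemma \ref{lem:det}(iii), we also have $\gamma_0^*(\omega_N)=\rho(\Sigma)$ on the same event.
\end{theorem}
Proof: The first inequality in (i) follows from Lemma \ref{lem:data} and Theorem \ref{thm:comp}. The second holds because $\Sigma$ is consistent. The other statements follow from (i) and Lemma \ref{lem:det}, applied to $\Sigma_K$. $\Box$

\begin{remark}
In the setting of \cite{WJPCY}, Theorem \ref{thm:main} gives the JSR itself, with zero error, from $O(\ln(1/\beta))$ trajectories for small $\beta$. The implied constant depends only on $n$, $M$ and $p$. For design, part (iii) shows that minimizing $\rho(\Sigma'_K)$ jointly over consistent models and controllers gives the best decay rate that LTI feedback can achieve on a pathwise observable plant.
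\end{remark}

\section{Technical issues}\label{sec:tech}
The proof of Theorem \ref{thm:comp} gives no value for $T^*$. We now show that the horizon becomes explicit when a margin is allowed, and that it cannot be made explicit otherwise.

\subsection{Explicit bounds}
\begin{theorem}\label{thm:explicit}
Let $0<\varepsilon\le1$ and
\begin{equation}\label{eq:Teps}
T\ge T_\varepsilon\coloneqq\big(170\,n^5/\varepsilon\big)^{(20Mn^2)^n}.
\end{equation}
Let $\Sigma,\Sigma'\in\Sy$ satisfy $\B_T(\Sigma)\subseteq\B_T(\Sigma')$.\\
(i) If $\Sigma$ is detectable and $\rho(\Sigma')<1$, then $\rho(\Sigma)<1+\varepsilon$.\\
(ii) If $\Sigma$ is pathwise observable, then $\rho(\Sigma)\le(1+\varepsilon)\rho(\Sigma')$.
\end{theorem}
The proof is in Appendix \ref{app:explicit}. Combine it with Lemma \ref{lem:data}. With probability at least $1-\beta$, the test $\gamma_0^*<1$ then separates $\rho<1$ from $\rho\ge1+\varepsilon$ for a detectable plant. For a pathwise observable plant we obtain $\gamma_0^*\le\rho(\Sigma)\le(1+\varepsilon)\gamma_0^*$, with no condition on the observability index.

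\subsection{Horizon complexity}
For lower bounds we give the learner a favorable setting. There is one output and no input, the initial state is distributed as in \cite{WJPCY}, and the number of samples is unlimited. Only the switching law is unknown.

\begin{definition}\label{def:tau}
Call a sampling of length $T$ \emph{admissible} if the experiments are i.i.d., $x(0)$ is uniform on the unit sphere, and the switching word is independent of $x(0)$ and takes each value with probability at least $M^{-T}/2$. For $0\le\varepsilon\le1$, let $\tau_\varepsilon(n,M)$ be the smallest $T$ for which there are a sample size $N$ and a test with the following property. Under every admissible sampling, and for every detectable $\Sigma\in\Sy(n,M,0,1)$ with $\rho(\Sigma)<1$ or $\rho(\Sigma)\ge1+\varepsilon$, the test tells from $\mathcal D_{obs}$ whether $\Sigma$ is stable, with probability at least $2/3$.
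\end{definition}

\begin{theorem}\label{thm:lower}
(i) The horizon $\tau_0(n,M)$ is finite for all $n$ and $M$. No computable function of $M$ is an upper bound on $\tau_0(13,M)$.\\
(ii) For $0<\varepsilon\le1$, $n\ge4$ and $M\ge n^6$,
\[
\exp\big(M^{n/90}\big)\le\tau_\varepsilon(n,M)\le\lceil T_\varepsilon\rceil .
\]
In this range, $\ln\ln\tau_\varepsilon(n,M)=\Theta(n\ln M)$ for each fixed $\varepsilon$.
\end{theorem}
The proof is in Appendix \ref{app:lower}. Since $\tau_0(n,M)\le T^*(n,M,0,1)$, no proof of Theorem \ref{thm:comp} can give a computable horizon.

\subsection{Measurement noise}
The estimate at a fixed horizon is continuous with respect to small errors, in the following sense. Let $\Sigma$ be pathwise observable, and fix a sample in the event of Theorem \ref{thm:main}. Suppose that the outputs are recorded with errors of size at most $\eta$. Restrict \eqref{eq:est} to models and initial states in a fixed compact set containing the true ones, and require a fit within $\eta$. The resulting value tends to $\rho(\Sigma_K)$ as $\eta\to0$.

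Indeed, the plant remains feasible, so the value is at most $\rho(\Sigma_K)$. Any sequence of near-minimizers with $\eta\to0$ has a subsequence along which the switching words are constant and the models and initial states converge. The limit model is consistent with the exact data. The reverse inequality then follows from (J2) and Theorem \ref{thm:main}(iii). We do not claim a rate of convergence.

\section{Examples}\label{sec:ex}

\subsection{Comparison with hybrid system identification}
The next example shows that Theorem \ref{thm:comp} cannot be obtained by first recovering all the trajectories of the plant.

\begin{proposition}\label{prop:ident}
For every $T$, there are detectable systems $\Sigma,\Sigma'\in\Sy(3,3,0,2)$ with $\B_T(\Sigma)=\B_T(\Sigma')$, each of which has a trajectory that the other does not have.
\end{proposition}
Proof: For $k\ge2$, let $Q_k$ be the planar rotation by $\pi/(2k)$. Define $\Sigma^k$ by
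\[
A_1=\diag(1,\tfrac12Q_k),\qquad A_2=\diag(2,\tfrac12,0),\qquad A_3=\diag(3,0,0),
\]
with $y=(x_1,0)$ in modes $1$ and $2$, and $y=(x_1,x_2)$ in mode $3$. It is detectable, since $x_1$ is measured and $(x_2,x_3)$ contracts.

The second output vanishes except at the first occurrence of mode $3$. There it is a linear form in $(x_2(0),x_3(0))$. If the preceding word is $1^{j_0}21^{j_1}\cdots21^{j_s}$, this form is a nonzero form multiplied by $\prod_{i=1}^s\cos(j_i\pi/(2k))$. It is therefore zero exactly when some $j_i$ with $i\ge1$ is an odd multiple of $k$. Hence $\B_T(\Sigma^k)$ is the same for all $k\ge T$.

Now consider the word $21^k31$ with $x_1(0)\ne0$. The first output reveals its first $k+2$ modes. The second output at time $k+1$ must be zero in $\Sigma^k$, and it is arbitrary in $\Sigma^{k+1}$. For the word $21^{k+1}31$, the roles are exchanged. Take $\Sigma=\Sigma^k$ and $\Sigma'=\Sigma^{k+1}$ with $k\ge\max\{T,2\}$. $\Box$

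\subsection{A stable system with a growing output}\label{sec:mimic}
A stable system with $n$ states and $O(n^3)$ modes can double its output at every step for a time that is doubly exponential in $n$. This is the case $r=2$ of the following result.

\begin{proposition}\label{prop:mimic}
Let $k\ge1$, $r\ge2$, $n=2k+2$ and $T=(rn)^{2r^k}$. There is an autonomous single-output SLS with $n-1$ states and fewer than $4(rn)^3$ modes, all satisfying $\|A_i\|_\infty\le1/2$, with the following property. Along a certain word of length $T$, the output is $y(t)=2^tx_*$ for all $t<T$ and all initial states, where $x_*$ is one fixed coordinate of $x(0)$.
\end{proposition}
Proof: We first build a register program which keeps an increasing count although it can only copy and subtract. We then turn it into an SLS.

Step 1: \emph{The program.} Put $b_1=rn$, $b_{j+1}=b_j^r$ and $P_j=b_j^2$, so that $T=P_{k+1}$. There are integer registers $R_1,\dots,R_{k+1}$ and $W_1,\dots,W_k$. At time $1$, they hold $R_j=2P_j$ and $W_j=0$. One instruction is executed at each time $t\ge1$ and takes effect at time $t+1$. It is either idle, or one of the following instructions of level $j\le k$:
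\[
W_j\leftarrow R_{j+1},\qquad W_j\leftarrow W_j-P_jb_j^i\quad(0\le i<2r),\qquad R_j\leftarrow W_j.
\]
Level $j$ may act at the times $t\equiv j\pmod{k+1}$. We claim that the instructions can be chosen so that, for all $j$ and $1\le t<T$,
\begin{equation}\label{eq:inv}
P_j\text{ divides }R_j(t),\qquad P_j<R_j(t)-t\le3P_j .
\end{equation}
This is true for $j=k+1$, since $R_{k+1}$ is constant. Suppose that it holds for $j+1$. In each interval $I_a=[aP_j,(a+1)P_j)\subseteq[0,T)$, level $j$ may act $P_j/(k+1)\ge2rb_j$ times. It first copies $R_{j+1}$ into $W_j$. By \eqref{eq:inv}, the difference $W_j-(a+3)P_j$ is then a multiple of $P_j$ satisfying
\[
0\le P_{j+1}-3P_j<W_j-(a+3)P_j<3P_{j+1}\le P_jb_j^{2r}.
\]
Expand its quotient by $P_j$ in base $b_j$. At most $2r(b_j-1)$ subtractions bring $W_j$ to $(a+3)P_j$, and one more instruction copies this value into $R_j$. The total is at most $2rb_j$ instructions. Thus $R_j$ equals $(a+2)P_j$ or $(a+3)P_j$ throughout $I_a$, which proves \eqref{eq:inv}.

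Step 2: \emph{The system.} Use one coordinate per register. Let $V=2P_{k+1}$, and let $x_*$ be the initial value of the coordinate of $R_{k+1}$. The content $v$ at time $t\ge1$ is represented by $2^{-t}4^{v-V}x_*$. There are three kinds of modes.
\begin{itemize}
\item The mode \emph{start} outputs the coordinate of $R_{k+1}$. It sets the coordinate of each register to $\frac124^{v-V}$ times this output, where $v\le V$ is the content prescribed at time $1$.
\item There is one mode for each instruction and each integer $c\in(P_1,3P_1]$. It outputs $4^{V-c}$ times the coordinate of $R_1$. It then performs the instruction, where subtracting $s$ means multiplying by $4^{-s}$, and halves all the coordinates.
\item The mode \emph{stop} has $A=0$ and $C=0$.
\end{itemize}
Every row of every $A_i$ has at most one nonzero entry, which lies in $(0,1/2]$. The number of modes is $2P_1(1+k(2r+2))+2\le2(rn)^2(2rn-1)+2<4(rn)^3$. Use \emph{start} at time $0$, and then follow the program with $c=R_1(t)-t$, as \eqref{eq:inv} permits. The output is $x_*$ at time $0$, and it is $4^{V-c}2^{-t}4^{R_1(t)-V}x_*=2^tx_*$ at each later time $t<T$. $\Box$

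\section{Conclusions}
We have shown that the stability of a detectable SLS with hidden state and hidden switching is determined by finitely many noise-free, sufficiently exciting experiments, given bounds on its size. For a pathwise observable SLS, so is the exact JSR. The same data certify all LTI controllers at once, although they need not determine the longer trajectories of the plant. Under an unknown switching law, the horizon needed for detectable systems has no computable bound in the exact case, and it is doubly exponential with a margin when $M\ge n^6$ and $n\ge4$. Assumptions such as those of \cite{WJPCY} are therefore not needed for learnability, but some restriction is needed for short experiments. The optimal horizon for pathwise observable systems alone, and rates under noise, are left open.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Lemma \ref{lem:det}}\label{app:det}
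Throughout, $u=0$.

(i) There are $k$ and $c$ such that $\|x(t)\|\le c\max_{0\le j<k}\|y(t+j)\|$ along every trajectory. The claim follows from (J1).

(ii) There is $k_0$ such that every trajectory with $\|x(0)\|=1$ and $y(t)=0$ for $t<k_0$ satisfies $\|x(t)\|<1/2$ for some $t\le k_0$. Otherwise, compactness of the unit sphere and of the space of switching signals would give a trajectory with $y\equiv0$ and $\|x(t)\|\ge1/2$ for all $t$. By iteration, there is $c$ such that
\[
\|A_wx\|\le c\,2^{-|w|/k_0}\|x\|\qquad\text{whenever }\Ob_\Sigma(w)x=0.
\]
Fix $k\ge1$ with $c\,2^{-k/k_0}\le1/2$. Split any $x$ along $\ker\Ob_\Sigma(w)$ and its orthogonal complement. This gives a constant $c'$ such that
\[
\|A_wx\|\le\tfrac12\|x\|+c'\|\Ob_\Sigma(w)x\|\qquad\text{for all }w\in\M^k\text{ and all }x.
\]
Applying this on consecutive blocks of length $k$ gives $\limsup_t\|x(t)\|^{1/t}\le\max\{2^{-1/k},\rout\}$. We conclude by (J1).

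(iii) If $x\ne0$ lies in $\ker\Ob_\Sigma(v)$, then $A_vx\ne0$ has a nonzero output along some word $v'$. So $\ker\Ob_\Sigma(vv')$ is strictly smaller than $\ker\Ob_\Sigma(v)$. Repeating this yields an observable word $v$.

Let $w$ be any nonempty word and let $i,j\ge1$. Under the periodic signal with period $v^iw^j$, the state at the start of each period is bounded by a constant times the next $|v|$ outputs. Hence the eigenvalues of $A_w^jA_v^i$ have modulus at most $\rout^{\,i|v|+j|w|}$. Since $A_v$ is nonsingular, the Cayley--Hamilton theorem writes $I$ as a linear combination of $A_v,\dots,A_v^n$. It follows that $|\operatorname{tr}A_w^j|\le c\,\rout^{\,j|w|}$ with $c$ independent of $j$. The spectral radius of $A_w$ equals $\limsup_j|\operatorname{tr}A_w^j|^{1/j}$, so it is at most $\rout^{|w|}$. We conclude by (J2). $\Box$

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}
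The entries of the model may be arbitrarily large or small. The next lemma shows that integer polynomials of bounded complexity in these entries nevertheless take few orders of magnitude.

\begin{lemma}\label{lem:scale}
Let $\theta\in\mathbb C^\nu$ and $H\ge1$. Consider the integer polynomials $P$ in $\nu$ variables, of degree at most $\Delta$, whose coefficients have absolute values summing to at most $H$, and for which $P(\theta)\ne0$. Put $D=(\Delta+1)^\nu$. The numbers $\log_2|P(\theta)|$ are covered by $D$ intervals of length $\log_2(DH^D)$.
\end{lemma}
Proof: List these finitely many polynomials by increasing $|P(\theta)|$. Keep each one that is linearly independent of its predecessors. This gives $P_1,\dots,P_r$ with $r\le D$. Let $P$ be in the list, and let $P_i$ be the last kept polynomial that does not come after $P$. Then $P$ is a linear combination of $P_1,\dots,P_i$. Choose $i$ monomials on which $P_1,\dots,P_i$ have a nonsingular coefficient matrix. By Cramer's rule, each coefficient of the combination is a determinant of modulus at most $H^i$, divided by a nonzero integer. Hence $|P_i(\theta)|\le|P(\theta)|\le DH^D|P_i(\theta)|$. $\Box$

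\medskip
The inclusion of the trajectories restricts to zero inputs, so we may take $m=0$. Part (ii) follows from (i) by dividing the matrices $A_i$ and $A'_i$ by any $\gamma>\rho(\Sigma')$, which preserves both the inclusion and pathwise observability. To prove (i), suppose that $\Sigma$ is detectable, $\rho(\Sigma)\ge1+\varepsilon$ and $\rho(\Sigma')<1$. By (J3), we may assume that $\|A'_w\|\le\sqrt n$ for all $w$.

Step 1: \emph{A short visible unstable cycle.} Let $q=\lceil16n/\varepsilon\rceil\le17n/\varepsilon$. The products of length $q$ of $\Sigma$ have JSR at least $(1+\varepsilon)^q\ge2^{16n}$. Apply (J4) to them. We obtain a word $w$ of length $L\le34n^4/\varepsilon$ such that $A_w$ has an eigenvalue $\lambda$ with
\[
|\lambda|\ge2^{16n}/(2^8n^5)\ge2\sqrt n.
\]
Start $\Sigma$ at a complex eigenvector and repeat $w$. Then $y(t+L)=\lambda y(t)$. The output is not identically zero, by detectability applied to the real and imaginary parts. After scaling, some output coordinate equals $\lambda^j$ at the times $t_0+jL$, $j\ge0$, for some $t_0<L$.

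By \eqref{eq:rank}, $\Sigma'$ reproduces this trajectory up to time $T-1$, with complex states $x'(t)$. Cut the switching word that it uses into blocks $a_0,\dots,a_{J-1}\in\M^L$, where $J=\lfloor T/L\rfloor$. For a block $a$, let $F_a=\lambda^{-1}A'_a$, and let $c_a$ be the row of $\Ob_{\Sigma'}(a)$ for the chosen coordinate at time $t_0$. The vectors $z_j=\lambda^{-j}x'(jL)$ satisfy
\begin{equation}\label{eq:ones}
z_{j+1}=F_{a_j}z_j,\qquad c_{a_j}z_j=1,\qquad\|F_{a_j}\|\le\tfrac12\qquad(0\le j<J).
\end{equation}

Step 2: \emph{Few orders of magnitude.} A \emph{segment} is a nonempty string $v=a_i\cdots a_{i'}$ of consecutive blocks. Let $\Omega(v)$ be the matrix with rows $c_{a_j}F_{a_{j-1}}\cdots F_{a_i}$ for $i\le j\le i'$, and put
\[
\mathcal Z(v)\coloneqq\{z\in\mathbb C^n:\Omega(v)z=\mathbf1\},\qquad h(v)\coloneqq\min_{z\in\mathcal Z(v)}\|z\|.
\]
The affine space $\mathcal Z(v)$ contains $z_i$ and does not contain $0$, so $h(v)>0$. If $R$ consists of a maximal independent set of rows of $\Omega(v)$, then
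\begin{equation}\label{eq:h}
h(v)^2=\frac{\mathbf1^\top\operatorname{adj}(RR^*)\mathbf1}{\det(RR^*)}.
\end{equation}
Take as variables the entries of the $A'_i$, the entries of the chosen rows of the $C'_i$, and $\lambda^{-1}$ and $\bar\lambda^{-1}$. Their number is $\nu=Mn^2+Mn+2$, and $4\le\nu\le4Mn^2$.

Suppose that $v$ has at most $\ell$ blocks. Each entry of $R$ is a sum of at most $n^{\ell L-1}$ monomials of degree at most $2\ell L$. Each entry of $RR^*$ is thus a sum of at most $n^{2\ell L-1}$ monomials of degree at most $4\ell L$. Since $R$ has at most $n$ rows, the numerator and the denominator of \eqref{eq:h} satisfy the hypotheses of Lemma \ref{lem:scale} with $\Delta=4n\ell L$ and $H=n^\Delta$.

Put $D(\ell)=(4n\ell L+1)^\nu$. The numbers $\log_2h(v)$ are then covered by $D(\ell)^2$ intervals of length $\Lambda=\log_2(DH^D)$, where $D=D(\ell)$. Moreover, $\Lambda+1\le D(1+n\Delta)\le D^2$. We have proved the following.
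\begin{quote}
($*$) If $v_1,\dots,v_s$ are segments of at most $\ell$ blocks and $h(v_{i+1})\le h(v_i)/2$ for all $i<s$, then $s\le D(\ell)^4$.
\end{quote}

Step 3: \emph{The rank must grow.} Define $\ell_1=1$ and $\ell_{j+1}=\ell_j(D(\ell_j)^4+1)$. We claim that every segment of $\ell_j$ blocks has a suffix $v$ with $\rank\Omega(v)\ge j$. For $j=1$, this follows from \eqref{eq:ones}.

Assume the claim for $j$. Cut a segment of $\ell_{j+1}$ blocks into $s=D(\ell_j)^4+1$ pieces of $\ell_j$ blocks. The $i$-th piece has a suffix $v_i$ with $\rank\Omega(v_i)\ge j$. Let $\bar v_i$ be the extension of $v_i$ to the end of the whole segment.

Suppose that $\rank\Omega(\bar v_i)\le j$ for all $i$. Then $\mathcal Z(\bar v_i)\subseteq\mathcal Z(v_i)$ are nonempty affine spaces of the same dimension. They are equal, so $h(\bar v_i)=h(v_i)$. Next, $\bar v_{i+1}$ is a proper suffix of $\bar v_i$. A nonempty product of the matrices $F_a$ therefore maps $\mathcal Z(\bar v_i)$ into $\mathcal Z(\bar v_{i+1})$, and \eqref{eq:ones} gives $h(\bar v_{i+1})\le h(\bar v_i)/2$. Thus $v_1,\dots,v_s$ contradict ($*$), and the claim follows.

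Step 4: The rank never exceeds $n$, so $J<\ell_{n+1}$. Put $Y_j=5nL\ell_j$. Then $D(\ell_j)\le Y_j^\nu$, and so $Y_{j+1}\le2Y_j^{4\nu+1}\le Y_j^{5\nu}$. Hence
\[
T<L\ell_{n+1}\le Y_{n+1}\le(5nL)^{(5\nu)^n}\le T_\varepsilon,
\]
which contradicts \eqref{eq:Teps}. $\Box$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
An admissible sampling satisfies Assumption \ref{ass} with $\alpha=M^{-T}/2$. The upper bounds therefore follow from Theorem \ref{thm:main}, and from Theorem \ref{thm:explicit} with Lemma \ref{lem:data}.

For the lower bounds, call $\Sigma_0,\Sigma_1\in\Sy(n,M,0,1)$ \emph{$T$-twins} if the set of Gram matrices $\{\Ob(w)\Ob(w)^\top:w\in\M^T\}$ is the same for both. Padding preserves this property and also preserves detectability.

\begin{lemma}\label{lem:twins}
If there are detectable $T$-twins with $\rho(\Sigma_0)<1$ and $\rho(\Sigma_1)\ge1+\varepsilon$, then $\tau_\varepsilon(n,M)>T$.
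\end{lemma}
Proof: Matrices of the same size with the same Gram matrix differ by an orthogonal right factor. Since $x(0)$ is uniform on the sphere, the law of the output given $w$ depends only on the Gram matrix. Let $\mu_i$ be the law of the Gram matrix of $\Sigma_i$ under uniform switching. Each of the two systems can realize both $\mu_0$ and $\mu_1$ by some switching law. It can therefore realize $(\mu_0+\mu_1)/2$ by an admissible one. The data then have the same law for both systems, whatever $N$ is, and no test is correct for both with probability $2/3$. Finally, $T$-twins are also twins at every shorter length. $\Box$

\medskip\noindent\textbf{The lower bound in (ii)}
Take the system of Proposition \ref{prop:mimic}. Add a spare coordinate which all its modes ignore and send to zero, and call the result $\Sigma_0$. It is stable. Let $\Sigma_1$ have one further mode $\star$, which outputs the spare coordinate, doubles it, and sends the other coordinates to zero. Then $\rho(\Sigma_1)\ge2$. Along a trajectory with zero output, $\star$ sends the state to zero and the other modes contract. So $\Sigma_1$ is detectable.

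These systems are twins at the length $T$ of Proposition \ref{prop:mimic}. Only the words containing $\star$ need to be checked. Suppose that such a word begins with exactly $j\ge1$ copies of $\star$. Its output is $(1,2,\dots,2^{j-1},0,\dots,0)$ times the initial spare coordinate. The first $j$ modes of the word of Proposition \ref{prop:mimic}, followed by copies of \emph{stop}, give the same Gram matrix. If instead the word begins with another mode, the spare coordinate is zero from time $1$ on, and every $\star$ acts as \emph{stop}.

Given $n\ge4$ and $M\ge n^6$, choose $k=\lfloor n/2\rfloor-1\ge n/5$ and $r=\lfloor(M/4)^{1/3}/n\rfloor$. Both systems can be padded to $n$ states and $M$ modes. Since $(M/4)^{1/3}/n\ge M^{1/6}/1.6\ge2.5$, we have $r\ge2$ and $r^3\ge4r\ge M^{1/6}$. Lemma \ref{lem:twins} gives
\[
\tau_\varepsilon(n,M)>\exp(r^k)\ge\exp\big(M^{n/90}\big).
\]

\noindent\textbf{The lower bound in (i)}
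Given five integer $3\times3$ matrices $E_1,\dots,E_5$, it is undecidable whether $(E_w)_{11}=0$ for some word $w$ \cite{CHHN}. Fix an instance for which such a word exists, and let $\ell\ge1$ be the shortest length of one. Let $q=\max\{2,\|E_1\|_\infty^2,\dots,\|E_5\|_\infty^2\}$. We will prove that
\begin{equation}\label{eq:bb}
\tau_0(13,q+8)>\ell.
\end{equation}
A computable upper bound on $\tau_0(13,\cdot)$ would then solve the undecidable problem by a finite search.

On $\mathbb R^{11}$, define
\[
F_i=\diag\big(1,\ 1/q,\ (E_i\otimes E_i)/q\big),\quad b=(1,1,1,0,\dots,0)^\top,\quad c=(1,1,-1,0,\dots,0)^\top.
\]
Then $\|F_i\|_\infty\le1$, and
\[
f(w)\coloneqq c^\top F_wb=\frac{q^{|w|}+1-(E_w)_{11}^2}{q^{|w|}}.
\]
If $|w|<\ell$, then $1\le(E_w)_{11}^2\le q^{|w|}$, and so
\begin{equation}\label{eq:f}
f(w)\in\{j\,q^{-|w|}:j=1,\dots,q^{|w|}\}.
\end{equation}
In contrast, $f(w^*)>1$ for some word $w^*$ of length $\ell$.

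The state is $(x,a,z)\in\mathbb R^{11}\times\mathbb R\times\mathbb R$. The system $\Sigma_1$ has the following $q+8$ modes, and $\Sigma_0$ has all of them except $\star$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Mode & Output $y$ & Next state\\
\hline
letter $i$, $1\le i\le5$ & $0$ & $(F_ix,0,0)$\\
digit $\delta$, $0\le\delta<q$ & $0$ & $(0,a,(z+\delta a)/q)$\\
\emph{transfer} & $c^\top x$ & $(0,y,y)$\\
\emph{renew} & $z$ & $(0,y,y)$\\
$\star$ & $c^\top x$ & $(yb,0,0)$\\
\hline
\end{tabular}
\end{center}
No mode of $\Sigma_0$ increases the norm $\max\{3\|x\|_\infty,|a|,|z|\}$. The word $w^*\star$ multiplies $(b,0,0)$ by $f(w^*)$, so $\rho(\Sigma_1)>1$.

From the state $(0,\eta,\eta)$, the digits $\delta_0,\dots,\delta_{t-1}$ lead to $z=\eta\,q^{-t}(1+\sum_i\delta_iq^i)$. By \eqref{eq:f}, for each word of letters $w$ with $|w|<\ell$, there is a word of digits $\hat w$ of the same length which leads to $z=f(w)\eta$.

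We claim that every word of length $\ell$ of $\Sigma_1$ has the same observability matrix as some word of $\Sigma_0$. Write it as $vv'$, where $v$ is its longest prefix made of letters and $\star$. After the first mode of $v'$, the component $x$ stays zero. When $x=0$, the mode $\star$ acts like a letter. So we may replace each $\star$ in $v'$ by a letter, and we are done if $v$ contains no $\star$.

Otherwise, write $v=w_0\star w_1\star\cdots\star w_s$, where each $w_i$ is a possibly empty word of letters, of length less than $\ell$. Replace the first $\star$ by \emph{transfer}, each later $\star$ by \emph{renew}, and each $w_i$ with $i\ge1$ by $\hat w_i$. The outputs agree along $v$, because in both systems each $w_i$ or $\hat w_i$ multiplies the previous measured value by $f(w_i)$. At the end of $v$, the states are $(x,0,0)$ in $\Sigma_1$ and $(0,a,c^\top x)$ in $\Sigma_0$. If $v'$ begins with \emph{transfer}, replace that mode by \emph{renew}; the outputs and the next states then coincide. If $v'$ begins with a digit or with \emph{renew}, all the remaining outputs of $\Sigma_1$ are zero, and we replace $v'$ by letters. This proves the claim. After repeating one mode of $\Sigma_0$, the two systems are $\ell$-twins.

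Finally, multiply all the state matrices of both systems by a constant $\kappa<1$ with $\kappa\rho(\Sigma_1)>1$. This multiplies row $t$ of every observability matrix by $\kappa^t$, so the systems remain twins. Now $\Sigma_0$ is stable and $\Sigma_1$ is unstable. Along a trajectory of $\Sigma_1$ with zero output, $\star$ sends the state to zero and the other modes contract, so $\Sigma_1$ is detectable. Lemma \ref{lem:twins} gives \eqref{eq:bb}. $\Box$

\end{document}
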